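# A Mignot theorem for the directions of pseudo-monotone operators in ℝⁿ and applications to Browder variational inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the regularity that pseudo-monotonicity, or merely quasi-monotonicity, imposes on a set-valued operator defined on an open subset of $\mathbb R^n$ and taking nonzero values on a dense set. We prove that, at almost every point, the direction of the operator is differentiable along the hyperplane orthogonal to it, and has increments $o(|\lambda|^{1/2})$ at distance $|\lambda|$ across this hyperplane. This contains Mignot's theorem on monotone operators. The square root cannot be improved, and the direction may be nowhere differentiable. On a bounded convex domain, the set where a translation by $h$ changes the direction by more than $\delta$ has measure at most $c|h|/\delta^2$, with $c$ independent of the operator, and this order is sharp. Applications are given to the sensitivity of finite-dimensional Browder variational inclusions under translations of the constraint set, and to the existence almost everywhere of the Slutsky matrix under the weak axiom of revealed preference.

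**Keywords** Pseudo-monotonicity · Set-valued mapping · Differentiability almost everywhere · Heisenberg group · Variational inclusion

**Mathematics Subject Classification** Primary 47H05; Secondary 26B05 · 26B25 · 47J20 · 53C17

## 1 Introduction

Pseudo-monotone operators, in the sense going back to Karamardian [14], form a standard setting for variational inequalities and equilibrium problems. They include monotone operators, gradients of pseudo-convex functions and, up to sign, demand functions satisfying the weak axiom of revealed preference. For such an operator $F$ and a convex set $C$, the *Browder variational inclusion*, in its strong form, is the problem

$$\text{find } x\in C \text{ and } x^*\in F(x) \text{ such that } \langle x^*,y-x\rangle\ge 0\quad\forall y\in C. \tag{Bvi}$$

Existence theorems for such problems combine monotonicity with continuity. Extending the work of Shih and Tan [21], Alleche and Rădulescu [2] showed that upper semicontinuity from line segments is needed only on a set of coerciveness, and asked whether it can be weakened further. Behind the search for optimal assumptions lies a more basic question: how much regularity does pseudo-monotonicity provide by itself?

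For a monotone operator on an open subset of $\mathbb R^n$, the answer is classical. Its graph lies in a Lipschitz manifold (Minty [19]), it is single-valued outside countably many Lipschitz hypersurfaces (Zajíček [23]), it is differentiable almost everywhere (Mignot [18]), and it has locally bounded variation, see [1]. Fine properties of this kind have also been studied for maps arising in optimal transport [10].

A pseudo-monotone operator can be multiplied by any positive function, so only its direction can be regular. The results we know concern continuity up to such factors [11] and uniqueness of the direction on dense or residual sets [3,4]. Crouzeix [6] proved that quasi-convex functions are differentiable almost everywhere, which produces the operator but not its derivative. The first-order criteria for generalized monotonicity in [7,15,17] take differentiability or Lipschitz continuity as an assumption.

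We obtain here counterparts of Mignot's theorem and of the bounded variation estimate. Let $F$ be quasi-monotone on an open set $\Omega\subset\mathbb R^n$, with nonzero values on a dense subset. No continuity is assumed. The direction $u=F/|F|$ is then well defined almost everywhere, after taking the closure of its graph. We prove that, for almost every $x$,

$$u\big(x+k+\lambda u(x)\big)=u(x)+A(x)k+o\big(|k|+|\lambda|^{1/2}\big),\qquad k\perp u(x),$$

where $A(x)$ is a positive semidefinite linear mapping of $u(x)^\perp$ (Theorem 3.2). No modulus smaller than the square root works (Theorem 3.3). If $\Omega$ is convex with finite diameter $D$, we also prove the sharp estimate

$$\big|\{x : |u(x+h)-u(x)|>\delta\}\big|\le c_nD^{n-1}\,\frac{|h|}{\delta^2}$$

(Theorem 3.5 and Example 2).

The main observation is that, after a change of variables analogous to Minty's, quasi-monotonicity yields the condition defining intrinsic Lipschitz graphs in the Heisenberg group. Mignot's scheme can then be followed, with Rademacher's theorem replaced by the theorem of Franchi, Serapioni and Serra Cassano [9] for $n=2$, and of Vittone [22] for $n\ge3$.

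Section 2 contains the preliminary material, including a short proof of the case of Vittone's theorem that we need. The regularity results are proved in Sect. 3. In Sect. 4, we apply them to (Bvi) and to demand functions.

## 2 Notations and preliminary results

Throughout, $n\ge2$, $m=n-1$, and $\Omega$ is a nonempty open subset of $\mathbb R^n$. We write $|\cdot|$ for the Euclidean norm and for Lebesgue outer measure. The letter $c$ denotes positive constants which may change from line to line. A linear mapping $A$, not necessarily symmetric, is positive semidefinite if $\langle Ak,k\rangle\ge0$ for every $k$.

### 2.1 Concepts of monotonicity

An operator $F:\Omega\rightrightarrows\mathbb R^n$, possibly with some empty values, is *pseudo-monotone* if, for all $x,y\in\Omega$, $x^*\in F(x)$ and $y^*\in F(y)$,

$$\langle x^*,y-x\rangle\ge0\ \Longrightarrow\ \langle y^*,y-x\rangle\ge0 .$$

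It is *quasi-monotone* if the conclusion holds whenever $\langle x^*,y-x\rangle>0$. For real numbers, $\alpha>0>\alpha'$ is equivalent to $\alpha'-\alpha<-|\alpha+\alpha'|$. Hence quasi-monotonicity is equivalent to

$$\langle y^*-x^*,y-x\rangle\ge-|\langle x^*+y^*,y-x\rangle|. \tag{2.1}$$

Quasi-monotonicity is preserved when we multiply the vectors by positive numbers, take the closure of the graph, or take the convex hulls of the values.

We call $F$ *nondegenerate* if $F(x)$ contains a nonzero vector for every $x$ in a dense subset of $\Omega$.

*Remark 1* For a pseudo-monotone operator with nonempty values, nondegeneracy is no real restriction. The set

$$Z=\{x\in\mathbb R^n\mid\langle y^*,y-x\rangle\ge0\ \ \forall y\in\Omega,\ \forall y^*\in F(y)\}$$

is closed and convex, so its boundary is negligible. It contains all the zeros of $F$, and $F=\{0\}$ on $\Omega\cap\operatorname{int}Z$. Replacing $F$ by the identity on $\Omega\cap\operatorname{int}Z$ gives a nondegenerate quasi-monotone operator. Our results therefore describe $F$ at almost every point where it does not vanish.

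### 2.2 Concepts of continuity

Let $F$ be quasi-monotone and nondegenerate. For $x\in\Omega$, let $N(x)$ be the set of all limits of sequences $x_j^*/|x_j^*|$, where $x_j\to x$ and $x_j^*\in F(x_j)\setminus\{0\}$. Then $N$ is quasi-monotone, has a closed graph, and takes nonempty compact values in the unit sphere. In particular, it is upper semicontinuous. The set $N(x)$ contains the direction of every nonzero element of $F(x)$.

Let $\Sigma$ be the set of points where $N(x)$ is not a singleton. For $x\notin\Sigma$, we write $N(x)=\{u(x)\}$, and we call $u$ the *direction* of $F$. It is continuous on $\Omega\setminus\Sigma$. The following proof is the usual cone argument, as in [23].

**Proposition 2.1** *The set $\Sigma$ is covered by countably many Lipschitz hypersurfaces. In particular, $|\Sigma|=0$.*

*Proof* If $v\ne v'$ belong to $N(x)$, then $\langle v,\xi\rangle>0>\langle v',\xi\rangle$ for $\xi=v-v'$. The same holds for all $\xi$ in some open ball $O$ with rational center and radius. Let $\Sigma_O$ be the set of points admitting such a pair $v,v'$ for a given $O$. By quasi-monotonicity, the difference of two points of $\Sigma_O$ is never a positive multiple of a vector of $O$. Thus $\Sigma_O$ lies in a Lipschitz graph over the hyperplane orthogonal to the center of $O$. □

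### 2.3 Concepts of differentiability

We write points of $\mathbb R^n$ as $(w,t)\in\mathbb R^m\times\mathbb R$. The Heisenberg group is $\mathbb H=\mathbb R^m\times\mathbb R\times\mathbb R^m$, with the product and the dilations

$$(w,t,p)(w',t',p')=(w+w',\,t+t'+\langle p,w'\rangle,\,p+p'),\qquad \delta_r(w,t,p)=(rw,r^2t,rp).$$

For $a=(w,t,p)$ and $a'=(w',t',p')$, put $\Delta w=w'-w$, and similarly for $t$ and $p$. Define

$$\tau=\Delta t-\tfrac12\langle p+p',\Delta w\rangle,\qquad d=\max\{|(\Delta w,\Delta p)|,|\tau|^{1/2}\},\qquad \rho=|\Delta w|+|\Delta t-\langle p,\Delta w\rangle|^{1/2}.$$

Then $d$ is a left-invariant distance, homogeneous under the dilations. Its balls are denoted by $\mathbb B(a,r)$. We have

$$|\tau|^{1/2}\le\rho+(\rho|\Delta p|)^{1/2},\qquad \rho\le3d,\qquad d\le2(\rho+|\Delta p|). \tag{2.2}$$

For a symmetric $m\times m$ matrix $B$, set

$$\pi_B(w,t,p)=\big(w+Bp,\ t+\tfrac12\langle Bp,p\rangle\big),\qquad S_B(w,t,p)=\big(\pi_B(w,t,p),p\big).$$

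Direct computation shows that $S_B$ is a group automorphism with inverse $S_{-B}$, that it commutes with the dilations, and that it preserves $\tau$. Hence it is bi-Lipschitz for $d$. Also, $\pi_B(a\,\delta_rb)$ is the image of $\pi_B(b)$ under an affine mapping of determinant $r^{n+1}$. In particular,

$$|\pi_B(a\,\delta_rE)|=r^{n+1}|\pi_B(E)|\qquad\forall E\subset\mathbb H. \tag{2.3}$$

A set $G\subset\mathbb H$ is *intrinsic Lipschitz* with constant $K$ if any two of its points satisfy

$$|\Delta p|\le K\big(|\Delta w|+|\tau|^{1/2}\big). \tag{2.4}$$

By (2.2), this implies

$$|\Delta p|\le K_1\rho,\qquad\text{where } K_1=K^2+4K, \tag{2.5}$$

so that $d$ and $\rho$ are comparable on $G$.

In the rest of this section, $G$ is an intrinsic Lipschitz set which is the graph of a function $g:V\to\mathbb R^m$, with $V\subset\mathbb R^n$ open. By (2.5), $g$ is continuous. Put $\mu(E)=|\pi_0(E\cap G)|$. Since $d$ and $\rho$ are comparable, for every $a\in G$ and all small $r$,

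$$c^{-1}r^{n+1}\le\mu(\mathbb B(a,r))\le c\,r^{n+1}, \tag{2.6}$$

where $c$ depends only on $n$ and $K$. Therefore the Lebesgue differentiation theorem holds for $\mu$ and these balls, see [12, Sect. 3.4].

**Lemma 2.2** *Let $B$ be symmetric, $E\subset G$ and $\eta>0$. Suppose that, for every $a\in E$, we have $|\pi_B(G\cap\mathbb B(a,r))|\le\eta r^{n+1}$ for all small $r$. Then $|\pi_B(E)|\le c\,\eta\,\mu(E)$, where $c$ depends only on $n$ and $K$. The assumption always holds with $\eta=|\pi_B(\mathbb B(0,1))|$.*

*Proof* Let $O\supset E$ be open. By the $5r$-covering lemma, there are disjoint balls $\mathbb B(a_i,r_i)\subset O$, centered on $E$, such that the balls $\mathbb B(a_i,5r_i)$ cover $E$. The radii can be taken so small that the assumption and (2.6) apply. Then

$$|\pi_B(E)|\le\eta\sum_i(5r_i)^{n+1}\le c\,\eta\,\mu(O).$$

Take the infimum over $O$. The last statement follows from (2.3). □

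The argument in the next lemma is due to Dafermos [8].

**Lemma 2.3** *Let $\kappa\in\mathbb R$, and let $q:\mathbb R^2\to\mathbb R$ be continuous with $\partial_sq+\partial_t(q^2/2)=\kappa$ in the sense of distributions. Then $q(s,t)=\kappa s+b$ for some constant $b$.*

*Proof* By Peano's theorem, every point lies on a local solution of $\zeta'(s)=q(s,\zeta(s))$. The divergence theorem, which applies by mollification, gives on the region between $\zeta$ and $\zeta+\eta$

$$\int_0^\eta\big[q(s,\zeta(s)+t)\big]_{s=s_1}^{s=s_2}\,dt=\kappa\eta(s_2-s_1)-\frac12\int_{s_1}^{s_2}\big(q(s,\zeta+\eta)-q(s,\zeta)\big)^2ds .$$

This holds for both signs of $\eta$. Dividing by $\eta$ and letting $\eta\to0$ from each side, we find that $q-\kappa s$ is constant along $\zeta$. Thus $\zeta$ is an arc of a curve $t=\kappa s^2/2+bs+b'$ on which $q=\kappa s+b$. Applying this again at the endpoints shows that the equality holds on the whole curve. Two such curves with different values of $b$ would meet, so $b$ is the same for all of them. □

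The next proposition is a case of Vittone's Rademacher theorem [22, Theorem 1.1]. His proof uses currents, and we give a direct one based on the measures $|\pi_B(\cdot)|$. The final step, in which the set of blow-ups is shown to be both finite and connected, follows his idea.

**Proposition 2.4** *For $\mu$-almost every $a\in G$, there is a matrix $A$ such that*

$$\Delta p=A\,\Delta w+o(d(a,a'))\qquad\text{as } a'\to a \text{ in } G. \tag{2.7}$$

*Proof* Fix $\beta>0$ with $K\beta\le1/2$ and $K_1(\beta+\sqrt\beta)\le1/2$. Let $\mathcal S$ be the set of symmetric matrices of norm at most $\beta$. For $B\in\mathcal S$, the set $S_B(G)$ satisfies (2.4) with constant $2K$, so $\pi_B$ is injective on $G$. Thus $E\mapsto|\pi_B(E)|$ is a Borel measure on $G$. By Lemma 2.2, it has a bounded density $J_B$ with respect to $\mu$.

Let $a=(w_0,t_0,p_0)$ be a Lebesgue point of $J_B$ for every $B$ in a countable dense subset $\mathcal S_0$ of $\mathcal S$. Almost every point of $G$ has this property. The set $\delta_{1/r}(a^{-1}G)$ is the graph of

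$$g_r(w,t)=r^{-1}\big[g(w_0+rw,\ t_0+r\langle p_0,w\rangle+r^2t)-p_0\big].$$

These graphs satisfy (2.4) and contain the origin, and their domains contain any given bounded set when $r$ is small. By (2.5), $|g_r(w,t)|\le K_1(|w|+|t|^{1/2})$ and the family $(g_r)$ is locally equicontinuous. We call *blow-up* any locally uniform limit $\gamma:\mathbb R^n\to\mathbb R^m$ of $g_r$ along a sequence $r\to0$.

*Step 1: an identity for the blow-ups.* Write $T_B^\gamma(x)=\pi_B(x,\gamma(x))$, and similarly for $g_r$. Let $\psi\in C_c^\infty(\mathbb R^n)$ and $B\in\mathcal S$.

Apply (2.5), with $2K$ in place of $K$, to the image under $S_B$ of the graph of $g_r$. It shows that the preimage of $\operatorname{supp}\psi$ under $T_B^{g_r}$ is bounded independently of $r$ and $B$. The same is true for $\gamma$.

Moreover, the range of $T_B^{g_r}$ contains $\operatorname{supp}\psi$ when $r$ is small. Indeed, choose $R$ with $R\ge2K_1(|w|+|t|^{1/2})$ on $\operatorname{supp}\psi$. For $(w,t)$ in this set, the mapping

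$$p\mapsto g_r\big(w-Bp,\ t-\tfrac12\langle Bp,p\rangle\big)$$

sends the ball $\{|p|\le R\}$ into itself, and so has a fixed point.

By (2.3) and the definition of $J_B$, it follows that

$$\int\psi\big(T_B^{g_r}(x)\big)\,J_B\big(a\,\delta_r(x,g_r(x))\big)\,dx=\int\psi .$$

For $B\in\mathcal S_0$, the second factor tends to $J_B(a)$ in $L^1_{\rm loc}$. Hence $J_B(a)>0$ and

$$\int\psi\big(w+B\gamma,\ t+\tfrac12\langle B\gamma,\gamma\rangle\big)\,dw\,dt=j(B)\int\psi, \tag{2.8}$$

where $j(B)=1/J_B(a)$ depends neither on $\psi$ nor on $\gamma$. The left-hand side is continuous in $B$. So (2.8) holds for every $B\in\mathcal S$, with $j(B)$ still independent of $\psi$ and $\gamma$.

*Step 2: the blow-ups are linear.* Let $e\in\mathbb R^m$ be a unit vector and $q=\langle\gamma,e\rangle$. Take $B=\lambda\,e\otimes e$ in (2.8) and differentiate at $\lambda=0$. We get

$$\int\big(q\,\partial_e\psi+\tfrac12q^2\,\partial_t\psi\big)=-\kappa(e)\int\psi$$

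for a constant $\kappa(e)$. The left-hand side is a quadratic form in $e$, so $\kappa(e)=\langle Qe,e\rangle$ for a symmetric matrix $Q$.

Since $q$ is continuous, the equation $\partial_eq+\partial_t(q^2/2)=\kappa(e)$ holds on every plane parallel to $e$ and to the $t$-axis. By Lemma 2.3, applied for every $e$, the function $\gamma$ does not depend on $t$, and $\gamma_0(w)=\gamma(w)-Qw$ satisfies

$$\langle\gamma_0(w)-\gamma_0(w'),w-w'\rangle=0\qquad\forall w,w'.$$

As $\gamma_0(0)=0$, this gives $\langle\gamma_0(w),w'\rangle=-\langle\gamma_0(w'),w\rangle$, which is linear in $w$. Thus $\gamma(w,t)=Aw$ for some matrix $A$.

*Step 3: the blow-up is unique.* For $\gamma(w,t)=Aw$ and $B$ small, (2.8) reads $\det(I+BA)=1/j(B)$. So the polynomial $B\mapsto\det(I+BA)$ on symmetric matrices is the same for all blow-ups.

The choices $B=\lambda\,e\otimes e$ determine all the sums $A_{ik}+A_{ki}$. The choices $B=\lambda(e_i\otimes e_i+e_k\otimes e_k)$ then determine the products $A_{ik}A_{ki}$. Hence there are only finitely many blow-ups.

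On the other hand, $r\mapsto g_r$ is, for small $r$, a continuous and relatively compact curve in the space of continuous functions on the closed unit ball. Its cluster set as $r\to0$ is connected, so it is a single point. Thus $g_r(w,t)\to Aw$ uniformly on the unit ball. Taking $r=\rho(a,a')$ gives (2.7). □

## 3 Regularity of pseudo-monotone set-valued operators

We begin with the analogue of Minty's parametrization. Let $F$ be quasi-monotone and nondegenerate, and let $x_0\in\Omega\setminus\Sigma$. After a rotation, $u(x_0)=(0,-1)$. By upper semicontinuity, there is a ball $U\subset\Omega$, with center $x_0$ and radius $3R$, on which every element of $N(x)$ is a positive multiple of some $(p,-1)$ with $|p|\le1$. Let $P(x)$ be the convex hull of these vectors $p$, and put

$$\Gamma=\{(x,p)\mid x\in U,\ p\in P(x)\}\subset\mathbb H .$$

Let $V$ and $U_0$ be the open balls with center $x_0$ and radii $2R$ and $R$, and let $\varepsilon=R/2$.

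**Lemma 3.1** *The set $G=S_{\varepsilon I}(\Gamma)\cap(V\times\mathbb R^m)$ is intrinsic Lipschitz and is the graph of a function defined on the whole of $V$. It contains $S_{\varepsilon I}(a)$ for every $a\in\Gamma$ lying over $U_0$.*

*Proof* The operator $x\mapsto P(x)\times\{-1\}$ is quasi-monotone. For this operator, (2.1) reads

$$\langle\Delta p,\Delta w\rangle\ge-2|\tau|\qquad\text{on }\Gamma .$$

The mapping $S_{\varepsilon I}$ preserves $\tau$ and replaces $w$ by $w+\varepsilon p$. Hence

$$\varepsilon|\Delta p|^2\le\langle\Delta p,\Delta w\rangle+2|\tau|\qquad\text{on } G.$$

This gives $|\Delta p|\le|\Delta w|/\varepsilon+(2|\tau|/\varepsilon)^{1/2}$, which is (2.4). In particular, at most one point of $G$ lies over each point of $V$.

For $|p|\le1$, the vector $(\varepsilon p,\varepsilon|p|^2/2)$ has length less than $R$, which proves the last statement. It also shows that, for $(w,t)\in V$, the mapping

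$$p\mapsto P\big(w-\varepsilon p,\ t-\varepsilon|p|^2/2\big)$$

is defined on the closed unit ball. It is upper semicontinuous, with nonempty compact convex values in this ball. By Kakutani's theorem it has a fixed point $p$, and then $(w,t,p)\in G$. □

We can now prove the main result.

**Theorem 3.2** *Let $\Omega\subset\mathbb R^n$ be open, and let $F:\Omega\rightrightarrows\mathbb R^n$ be quasi-monotone and nondegenerate, with direction $u$. For almost every $x\in\Omega$, there is a positive semidefinite linear mapping $A(x):u(x)^\perp\to u(x)^\perp$ such that*

$$v=u(x)+A(x)k+o\big(|k|+|\lambda|^{1/2}\big) \tag{3.1}$$

*as $(k,\lambda)\to0$ in $u(x)^\perp\times\mathbb R$, uniformly for $v\in N(y)$, where $y=x+k+\lambda u(x)$. In particular, (3.1) holds for $v=y^*/|y^*|$, for every nonzero $y^*\in F(y)$.*

*Proof* Countably many balls $U_0$ as above cover $\Omega\setminus\Sigma$, so it suffices to work in one of them. Let $G$ be given by Lemma 3.1, and note that $\mu(G)=|V|<\infty$. Let $G_1$ be the set of points of $G$ where (2.7) fails. Let $G_2$ be the set of points where it holds with $I-\varepsilon A$ singular. We claim that

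$$|\pi_{-\varepsilon I}(G_1\cup G_2)|=0 .$$

For $G_1$, this follows from Proposition 2.4 and Lemma 2.2. Let $a\in G_2$ and $\eta>0$. For small $r$, (2.7) gives

$$\delta_{1/r}\big(a^{-1}(G\cap\mathbb B(a,r))\big)\subset\{(w,t,p)\in\mathbb B(0,1) : |p-Aw|\le\eta\}.$$

On the right-hand set, $w-\varepsilon p$ is within $\varepsilon\eta$ of the range of $I-\varepsilon A$, which is a proper subspace. The image of this set under $\pi_{-\varepsilon I}$ therefore has measure at most $c\eta$, with $c$ depending only on $n$ and $\varepsilon$. By (2.3) and Lemma 2.2, $|\pi_{-\varepsilon I}(G_2)|\le c\eta\,\mu(G)$. Since $\eta$ is arbitrary, the claim follows.

Let $x\in U_0$ lie outside $\Sigma$ and outside this negligible set. Let $a=(x,p)$ be the unique point of $\Gamma$ over $x$. Then $S_{\varepsilon I}(a)\in G\setminus(G_1\cup G_2)$.

Let $y\to x$ and $v\in N(y)$. Let $a'=(y,p')\in\Gamma$ be such that $v$ is a positive multiple of $(p',-1)$. By upper semicontinuity, $a'\to a$. Applying (2.7) at $S_{\varepsilon I}(a)$, we get

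$$\Delta p=A(\Delta w+\varepsilon\Delta p)+o(d),$$

where the increments and $d$ refer to $a$ and $a'$. Thus $\Delta p=\tilde A\Delta w+o(d)$, with $\tilde A=(I-\varepsilon A)^{-1}A$. By (2.2), $d\le c\rho+o(d)$, and hence

$$\Delta p=\tilde A\,\Delta w+o(\rho). \tag{3.2}$$

Write $y-x=k+\lambda u(x)$ with $k\perp u(x)$. Then $|\Delta t-\langle p,\Delta w\rangle|=|\lambda|\sqrt{1+|p|^2}$, so $\rho\le c(|k|+|\lambda|^{1/2})$. Also, $\Delta w$ is a linear function of $k$ up to $O(|\lambda|)$. Composing (3.2) with the smooth mapping $p\mapsto(p,-1)/\sqrt{1+|p|^2}$ gives (3.1). The linear term takes its values in the tangent space $u(x)^\perp$ of the sphere.

Finally, let $k\perp u(x)$, $\eta>0$, $y=x+sk+\eta s^2u(x)$ and $v\in N(y)$. Since $\langle u(x),y-x\rangle>0$, quasi-monotonicity and (3.1) give

$$0\le\langle v,y-x\rangle=s^2\big(\eta+\langle A(x)k,k\rangle\big)+o(s^2).$$

Letting $s\to0$ and then $\eta\to0$ shows that $A(x)$ is positive semidefinite. □

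*Example 1* Let $T$ be monotone with nonempty values on an open subset of $\mathbb R^m$. Then $F(w,t)=T(w)\times\{-1\}$ is pseudo-monotone. The expansion (3.1) at $(w,t)$, with $\lambda=0$, says that $T$ is differentiable at $w$. So Theorem 3.2 contains Mignot's theorem.

*Remark 2* Let $q(s,t)$ be of class $C^1$ on a strip $\{|s|<\ell\}$, with

$$Lq:=\partial_sq+q\,\partial_tq>0 .$$

Along a line of slope $\sigma$, the function $q-\sigma=\langle(q,-1),(1,\sigma)\rangle$ has a positive derivative at each of its zeros, so its sign is nondecreasing. Hence $(q,-1)$ is pseudo-monotone, and so is the mapping

$$F_q(x)=(q(x_1,x_n),0,\dots,0,-1)$$

on the corresponding slab of $\mathbb R^n$.

We use this remark to show that the square root in (3.1) is optimal. Intrinsic graphs which are very rough in the Euclidean sense were found in [16]. Perturbations along characteristic curves, as below, are also used in [20].

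**Theorem 3.3** *Let $\omega:\,]0,1]\to\,]0,+\infty[$ be nondecreasing, with $\omega(r)=o(\sqrt r)$ as $r\to0$. There is a continuous, nowhere vanishing, pseudo-monotone mapping $F$ on $\{x\in\mathbb R^n : |x_1|<1\}$ whose direction satisfies*

$$\limsup_{r\downarrow0}\frac{|u(x+re_n)-u(x)|}{r+\omega(r)}=+\infty\qquad\text{at every point } x.$$

*In particular, $u$ is nowhere differentiable, and on no nonempty open set can $F$ be made monotone by multiplication by a positive function.*

*Proof* We may assume that $\omega(r)\ge r$. We construct smooth functions $q_j$ on $[-1,1]\times\mathbb R$, $1$-periodic in $t$ and with $Lq_j>0$, starting from $q_1(s,t)=s$.

Given $q_j$, let $\varphi(s,t)$ be the value at $0$ of the solution of $\zeta'=q_j(\cdot,\zeta)$ passing through $(s,t)$. Then $\varphi$ is smooth and, for some $M$,

$$\partial_s\varphi+q_j\partial_t\varphi=0,\qquad\varphi(s,t+1)=\varphi(s,t)+1,\qquad M^{-1}\le\partial_t\varphi\le M .$$

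Fix $\eta>0$ with $\pi M\eta^2<\min Lq_j$. For a positive integer $\nu$, put

$$b_j=\eta/\sqrt\nu,\qquad q_{j+1}=q_j+b_j\sin(2\pi\nu\varphi).$$

Then

$$Lq_{j+1}=Lq_j+b_j\sin(2\pi\nu\varphi)\,\partial_tq_j+\pi\eta^2\sin(4\pi\nu\varphi)\,\partial_t\varphi .$$

Choose $\nu$ so large that $Lq_{j+1}>0$ and, with $b_0=1$,

$$b_j\le\frac{b_{j-1}}9,\qquad\frac M\nu\le\frac1j,\qquad\frac M\nu\max|\partial_tq_j|\le\frac{b_j}4,\qquad j\,\omega\Big(\frac M\nu\Big)\le b_j .$$

The last condition can be met because $\omega(r)=o(\sqrt r)$.

The sequence $(q_j)$ converges uniformly to a continuous function $q$. By Remark 2, $F=F_q$ is a pointwise limit of pseudo-monotone mappings, so it is quasi-monotone. If $\langle F(x),y-x\rangle\ge0$, apply quasi-monotonicity to $x$ and $y+\lambda F(x)$, and let $\lambda\downarrow0$. This shows that $F$ is pseudo-monotone.

Fix $(s,t)$ and $j$. As $r$ runs over $[0,M/\nu]$, the function $\sin(2\pi\nu\varphi(s,t+r))$ goes through a full period. For some such $r$, it therefore differs from its initial value by at least $1$. For this $r$,

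$$|q(s,t+r)-q(s,t)|\ge b_j-\frac{b_j}4-2\sum_{i>j}b_i\ge\frac{b_j}2\ge\frac j2\,\omega(r).$$

Since $q$ is bounded, the increments of $u$ and of $q$ are comparable, which proves the formula. The last assertion follows from Mignot's theorem. □

We turn to the integral estimate, starting in the plane. The proof counts the lines, of direction $\xi$, on which $\langle u,\xi\rangle$ changes sign near a given point. This sign is the kinetic variable of Jabin, Otto and Perthame [13], who studied fields for which it is constant along lines; see also [5].

**Proposition 3.4** *Let $\Omega\subset\mathbb R^2$ be open and convex with diameter at most $D$, and let $F$ be quasi-monotone and nondegenerate. For $h\ne0$ and $0<\alpha<\pi$, let $E$ be the set of $x\in\Omega\cap(\Omega-h)$ such that some $v\in N(x)$ and $v'\in N(x+h)$ make an angle greater than $\alpha$. Then $|E|\le cD|h|/\alpha^2$, where $c$ is an absolute constant.*

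*Proof* Put $\ell=|h|/\sin(\alpha/9)$. Let $X$ be the set of pairs $(x,\xi)\in\Omega\times S^1$ such that

$$\langle v_1,\xi\rangle\langle v_2,\xi\rangle<0\quad\text{for some } v_1\in N(x),\ v_2\in N(x+\lambda\xi),\ |\lambda|\le\ell .$$

This set is $\sigma$-compact. On a line directed by $\xi$, a negative value of $\langle N,\xi\rangle$ never occurs strictly after a positive one. Hence the points $x$ of this line with $(x,\xi)\in X$ lie in an interval of length $2\ell$. By Fubini's theorem, $X$ has measure at most $4\pi D\ell$. Therefore the set

$$E_0=\{x\in\Omega : \text{the section of } X \text{ at } x \text{ has length at least } \alpha/9\}$$

satisfies $|E_0|\le36\pi D\ell/\alpha$.

The points of $\Omega$ within $2\ell$ of its boundary form a set of area at most $2\pi D\ell$. We may assume that there are other points. Then $C=\{x\in\Omega : \operatorname{dist}(x,\partial\Omega)\ge\ell\}$ is compact and convex, with nonempty interior.

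The operator $\operatorname{conv}N$ is upper semicontinuous with nonempty compact convex values. By Kakutani's theorem, (Bvi) has a solution for this operator on $C$. Thus there are $x_0\in C$ and $v_i\in N(x_0)$ such that a convex combination of the $v_i$, with positive weights, is nonnegative on $C-x_0$. If $y\in C$ and $\langle v_1,y-x_0\rangle\ne0$, then $\langle v_i,y-x_0\rangle>0$ for some $i$, so every element of $N(y)$ is nonnegative at $y-x_0$. Such points $y$ are dense in $C$. Since the graph of $N$ is closed,

$$\text{for every } z\in C \text{ there is } \bar v\in N(z) \text{ with } \langle\bar v,z-x_0\rangle\ge0. \tag{3.3}$$

Let $x\in E$ satisfy $\operatorname{dist}(x,\partial\Omega)>2\ell$ and $|x-x_0|>\ell$. We claim that $x\in E_0$ or $x+h\in E_0$.

The unit vectors $\xi$ with $\langle v,\xi\rangle>0>\langle v',\xi\rangle$ contain an open arc of length $\alpha$. Remove from this arc the vectors parallel to $x-x_0$ or to $x+h-x_0$, of which there are at most two. We find an open subarc $J$, of length $\alpha/3$, on which $\det(\xi,x-x_0)$ and $\det(\xi,x+h-x_0)$ have constant signs. These signs agree. Otherwise, at the midpoint $\xi$ of $J$,

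$$|x-x_0|\sin(\alpha/6)\le|\det(\xi,x-x_0)|\le|h|,$$

contrary to $|x-x_0|>\ell$.

Let $J_1$ and $J_2$ be the outer thirds of $J$, labeled so that $\det(\xi,\xi')$ has this same sign for $\xi\in J_1$ and $\xi'\in J_2$. For such a pair, $|\det(\xi,\xi')|\ge\sin(\alpha/9)$. So there is a point

$$z=x+\lambda\xi=x+h+\lambda'\xi',\qquad|\lambda|,|\lambda'|\le\ell,$$

and $z\in C$. By Cramer's rule,

$$\det(\xi,\xi')\,(z-x_0)=-\det(\xi',x+h-x_0)\,\xi+\det(\xi,x-x_0)\,\xi' .$$

Hence $z-x_0=-c_1\xi+c_2\xi'$ with $c_1,c_2>0$. The unit vector $\bar v$ of (3.3) is not orthogonal to both $\xi$ and $\xi'$. It follows that $\langle\bar v,\xi\rangle<0$ or $\langle\bar v,\xi'\rangle>0$. In the first case $(x,\xi)\in X$, and in the second $(x+h,\xi')\in X$. As this holds for every pair, $X$ contains $\{x\}\times J_1$ or $\{x+h\}\times J_2$. This proves the claim.

Consequently, $|E|\le2\pi D\ell+2D\ell+2|E_0|\le cD|h|/\alpha^2$. □

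**Theorem 3.5** *Let $\Omega\subset\mathbb R^n$ be open and convex with finite diameter $D$, and let $F:\Omega\rightrightarrows\mathbb R^n$ be quasi-monotone and nondegenerate, with direction $u$. For all $h\in\mathbb R^n$ and $\delta>0$,*

$$\big|\{x\in\Omega\cap(\Omega-h) : |u(x+h)-u(x)|>\delta\}\big|\le c_nD^{n-1}\frac{|h|}{\delta^2}, \tag{3.4}$$

*where $c_n$ depends only on $n$. Consequently, for $1\le p<\infty$ with $p\ne2$,*

$$\|u(\cdot+h)-u\|_{L^p(\Omega\cap(\Omega-h))}\le c(n,p,D)\,|h|^{\min\{1/2,\,1/p\}}. \tag{3.5}$$

*Proof* For $n=2$, (3.4) follows from Proposition 3.4. Let $n\ge3$ and $h\ne0$. For a unit vector $e\perp h$, let $u_e$ be the orthogonal projection of $u$ onto $\operatorname{span}\{h,e\}$. Its restriction to any plane parallel to this span is quasi-monotone. For fixed $x\notin\Sigma$, we have $u_e(x)\ne0$ for almost every $e$. By Fubini's theorem, for almost every $e$, almost all these restrictions are nondegenerate.

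Let $\theta_e(x)$ be the angle between $u_e(x)$ and $u_e(x+h)$. Integrating Proposition 3.4 over the planes gives $|\{\theta_e>s\}|\le cD^{n-1}|h|/s^2$. Hence, for almost every $e$ and every $\alpha>0$,

$$\int(\theta_e-\alpha)_+\,dx\le cD^{n-1}|h|/\alpha . \tag{3.6}$$

Let $\theta(x)$ be the angle between $u(x)$ and $u(x+h)$. The proportion of unit vectors $\xi$ with $\langle u(x),\xi\rangle\langle u(x+h),\xi\rangle<0$ equals $\theta(x)/\pi$. Compute this proportion in the coordinates $\xi=\cos\phi\;h/|h|+\sin\phi\;e$, where $0<\phi<\pi$. The density is bounded, and for fixed $e$ the relevant set of angles $\phi$ has length $\theta_e(x)$. Thus

$$\theta(x)\le\kappa_n\int\theta_e(x)\,de,$$

where $de$ is the normalized measure and $\kappa_n$ depends only on $n$.

Put $\alpha=\delta/(2\kappa_n)$. If $|u(x+h)-u(x)|>\delta$, then $\theta(x)>\delta$, and so $\int(\theta_e(x)-\alpha)_+\,de>\alpha$. Integrating in $x$ and using (3.6) gives (3.4).

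To obtain (3.5), integrate the minimum of $|\Omega|$ and the bound (3.4) against $p\,\delta^{p-1}d\delta$ over $]0,2[$. □

*Example 2* The order of (3.4) is attained for all $0<\delta\le1/16$ and $0<|h|\le\delta^2$. Take $\Omega=\,]-1,1[^n$, $h=|h|e_n$, $b=8\delta$ and $\ell=|h|/(\pi b^2)$. Define

$$q(s,t)=\begin{cases}s/\ell+b\sin\phi&\text{if }|s|<\ell,\\ 2\operatorname{sign}s&\text{if }|s|\ge\ell,\end{cases}\qquad\text{where }\phi=\frac{t-s^2/(2\ell)}{\ell b^2}.$$

In the strip $\{|s|<\ell\}$, we have $Lq=(1+\sin\phi\cos\phi)/\ell>0$ and $|q|<2$. Thus the sign of $q-\sigma$ is nondecreasing along every line of slope $\sigma$, and $F_q$ is pseudo-monotone.

Translation by $h$ reverses the sign of $\sin\phi$. Since $|q|\le2$, the increments of $u$ are at least one eighth of those of $q$. Hence $|u(x+h)-u(x)|>\delta$ wherever $|x_1|<\ell$ and $|\sin\phi|>1/2$. This set has measure at least $\ell=|h|/(64\pi\delta^2)$.

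The choices $\delta^2=|h|$ and $\delta=1/16$ show that the exponents in (3.5) cannot be increased.

## 4 Browder variational inclusions

We now let the constraint set in (Bvi) move by translation. The vectors $x^*$ associated with the solutions form a pseudo-monotone operator of the translation parameter, so the results of Sect. 3 become sensitivity results. They require neither smoothness nor strong monotonicity of $F$.

Recall that $F$ is upper semicontinuous from line segments if its restriction to every line segment is upper semicontinuous. We use the following case of [2, Theorem 4.1]. If $F$ is pseudo-monotone and upper semicontinuous from line segments, with nonempty compact values, on a nonempty compact convex set $C\subset\mathbb R^n$, then some $x\in C$ satisfies $\max_{x^*\in F(x)}\langle x^*,y-x\rangle\ge0$ for every $y\in C$. When $F(x)$ is convex, the minimax theorem turns $x$ into a solution of (Bvi).

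**Theorem 4.1** *Let $\Omega\subset\mathbb R^n$ be open and convex, and let $C$ be nonempty, compact and convex. Let $F:\Omega\rightrightarrows\mathbb R^n$ satisfy the following conditions:*

(1) *$F$ is pseudo-monotone and upper semicontinuous from line segments;*

(2) *the values of $F$ are nonempty, compact and convex, and do not contain $0$.*

*For $z$ in the open convex set $\Omega_C=\{z : z+C\subset\Omega\}$, let $M(z)$ be the set of vectors $x^*$ occurring in the solutions of* (Bvi) *on $z+C$. Then the following statements hold.*

(a) *The operator $M$ is pseudo-monotone and nondegenerate. Its direction $u$ satisfies the conclusion of Theorem 3.2, and that of Theorem 3.5 if $\Omega_C$ is bounded.*

(b) *Suppose that the support function of $C$ is of class $C^2$ away from the origin. Then the solution point $x(z)$ is unique for $z$ outside countably many Lipschitz hypersurfaces. For almost every $z$, there is a linear mapping $\Lambda(z)$ on $u(z)^\perp$ such that every solution point $x'$ for the parameter $z+k+\lambda u(z)$, with $k\perp u(z)$, satisfies*

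$$x'=x(z)+\Lambda(z)k+o\big(|k|+|\lambda|^{1/2}\big).$$

(c) *Suppose that $C$ is the closed ball with center $0$ and radius $r$. Then the solution point is unique for every $z\in\Omega_C$, and*

$$|x(z')-x(z)|^2\le|z'-z|^2+2r|z'-z|\qquad\forall z,z'\in\Omega_C .$$

*Proof* By the result just recalled, $M(z)$ is nonempty, and it does not contain $0$. Let $(x,x^*)$ and $(y,y^*)$ be solutions for $z$ and $z'$. Write $x=z+a$ and $y=z'+b$, with $a,b\in C$. Then $\langle x^*,b-a\rangle\ge0$ and $\langle y^*,a-b\rangle\ge0$.

If $\langle x^*,z'-z\rangle\ge0$, then $\langle x^*,y-x\rangle\ge0$, and so $\langle y^*,y-x\rangle\ge0$. It follows that

$$\langle y^*,z'-z\rangle=\langle y^*,y-x\rangle+\langle y^*,a-b\rangle\ge0 .$$

This proves (a).

Let $\sigma_C$ be the support function of $C$. The point $a$ minimizes $\langle x^*,\cdot\rangle$ on $C$. Under the assumption of (b), this means that

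$$x=z+\nabla\sigma_C\big(-x^*/|x^*|\big).$$

So (b) follows from Proposition 2.1 and Theorem 3.2, applied to $M$.

In case (c), we have $x=z-rv$ and $y=z'-rv'$, where $v=x^*/|x^*|$ and $v'=y^*/|y^*|$. Put $h=z'-z$. Since $v+v'$ is orthogonal to $v'-v$, inequality (2.1) gives $\langle v'-v,y-x\rangle\ge-|\langle v+v',h\rangle|$. Therefore

$$\begin{aligned}|y-x|^2&=|h|^2-r\langle v'-v,h\rangle-r\langle v'-v,y-x\rangle\\&\le|h|^2+r\big(|\langle v+v',h\rangle|-\langle v'-v,h\rangle\big)\\&=|h|^2+2r\max\{\langle v,h\rangle,-\langle v',h\rangle\}\le|h|^2+2r|h| .\end{aligned}$$

Taking $h=0$ gives the uniqueness. □

Our second application concerns demand functions, which are the data of economic equilibrium problems. Let $f(x)$ be the bundle chosen at prices $x$ and unit income. The *Slutsky matrix* at $x$ is the derivative at $y=x$ of the compensated demand

$$f_x(y)=f\big(y/\langle y,f(x)\rangle\big).$$

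For differentiable demand, the weak axiom of revealed preference implies that this matrix is negative semidefinite, see [15]. We show that the axiom also implies its existence almost everywhere.

**Proposition 4.2** *Let $f:\,]0,+\infty[^n\to\mathbb R^n$ satisfy $\langle x,f(x)\rangle=1$ for every $x$, and the weak axiom in the form*

$$\langle y,f(x)\rangle<1\ \Longrightarrow\ \langle x,f(y)\rangle\ge1 .$$

*Then the Slutsky matrix exists and is negative semidefinite at almost every $x$.*

*Proof* The assumptions say that $F=-f$ is quasi-monotone and never vanishes. Moreover, $f(y)=v/\langle v,y\rangle$, where $v=F(y)/|F(y)|$.

Let $x$ be a point where (3.1) holds. The smooth mapping $y\mapsto y/\langle y,f(x)\rangle$ takes its values in $x+u(x)^\perp$, and it is the identity on this hyperplane. By (3.1) with $\lambda=0$, $f_x$ has a derivative $S$ at $x$. For $k\perp u(x)$,

$$\langle Sk,k\rangle=\frac{\langle A(x)k,k\rangle}{\langle u(x),x\rangle}\le0,$$

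because $\langle u(x),x\rangle<0$.

Since $f_x$ is homogeneous of degree zero, $Sx=0$. Differentiating the identity $\langle y,f_x(y)\rangle=\langle y,f(x)\rangle$ gives $S^{\top}x=0$. As $\mathbb R^n=u(x)^\perp\oplus\mathbb Rx$, the matrix $S$ is negative semidefinite. □

## 5 Conclusion

In finite dimensions, the direction of a nondegenerate pseudo-monotone or quasi-monotone operator has, almost everywhere, one derivative along the hyperplane that it defines and half a derivative across it. The tangential derivative is the one which appears in the classical first-order criteria for pseudo-monotonicity. It exists almost everywhere with no regularity assumption, although the full Jacobian may exist nowhere. The same behavior passes to the solutions of Browder variational inclusions under the conditions of Theorem 4.1.

Two questions remain open. For $p=2$, estimate (3.4) gives (3.5) only up to a logarithmic factor, and we do not know whether this factor can be removed. It would also be of interest to find a counterpart of Theorem 3.2 for the weakly pseudo-monotone set-valued bifunctions of [2].

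## References

1. Alberti, G., Ambrosio, L.: A geometrical approach to monotone functions in $\mathbb R^n$. Math. Z. **230**, 259–316 (1999)
2. Alleche, B., Rădulescu, V.D.: Further on set-valued equilibrium problems in the pseudo-monotone case and applications to Browder variational inclusions. Optim. Lett. **12**, 1789–1810 (2018)
3. Aussel, D., Eberhard, A.: Maximal quasimonotonicity and dense single-directional properties of quasimonotone operators. Math. Program. **139**, 27–54 (2013)
4. Aussel, D., Fabian, M.: Single-directional properties of quasi-monotone operators. Set-Valued Var. Anal. **21**, 617–626 (2013)
5. Bochard, P., Pegon, P.: A kinetic selection principle for curl-free vector fields of unit norm. arXiv:1701.02931 (2017)
6. Crouzeix, J.-P.: Some differentiability properties of quasiconvex functions on $\mathbb R^n$. In: Optimization and Optimal Control. Lecture Notes in Control and Information Sciences, vol. 30, pp. 9–20. Springer, Berlin (1981)
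7. Crouzeix, J.-P., Ferland, J.A.: Criteria for differentiable generalized monotone maps. Math. Program. **75**, 399–406 (1996)
8. Dafermos, C.M.: Continuous solutions for balance laws. Ric. Mat. **55**, 79–91 (2006)
9. Franchi, B., Serapioni, R., Serra Cassano, F.: Differentiability of intrinsic Lipschitz functions within Heisenberg groups. J. Geom. Anal. **21**, 1044–1084 (2011)
10. Gutiérrez, C.E., Montanari, A.: Fine properties of monotone maps arising in optimal transport for non-quadratic costs. arXiv:2208.00193 (2022)
11. Hadjisavvas, N.: Continuity and maximality properties of pseudomonotone operators. J. Convex Anal. **10**, 465–475 (2003)
12. Heinonen, J., Koskela, P., Shanmugalingam, N., Tyson, J.T.: Sobolev Spaces on Metric Measure Spaces. Cambridge University Press, Cambridge (2015)
13. Jabin, P.-E., Otto, F., Perthame, B.: Line-energy Ginzburg–Landau models: zero-energy states. Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) **1**, 187–202 (2002)
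14. Karamardian, S.: Complementarity problems over cones with monotone and pseudomonotone maps. J. Optim. Theory Appl. **18**, 445–454 (1976)
15. Kihlstrom, R., Mas-Colell, A., Sonnenschein, H.: The demand theory of the weak axiom of revealed preference. Econometrica **44**, 971–978 (1976)
16. Kirchheim, B., Serra Cassano, F.: Rectifiability and parameterization of intrinsic regular surfaces in the Heisenberg group. Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) **3**, 871–896 (2004)
17. Luc, D.T., Schaible, S.: Generalized monotone nonsmooth maps. J. Convex Anal. **3**, 195–205 (1996)
18. Mignot, F.: Contrôle dans les inéquations variationelles elliptiques. J. Funct. Anal. **22**, 130–185 (1976)
19. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)
20. Naor, A., Young, R.: Foliated corona decompositions. Acta Math. **229**, 55–200 (2022)
21. Shih, M.-H., Tan, K.-K.: Browder–Hartman–Stampacchia variational inequalities for multi-valued monotone operators. J. Math. Anal. Appl. **134**, 431–440 (1988)
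22. Vittone, D.: Lipschitz graphs and currents in Heisenberg groups. Forum Math. Sigma **10**, e6 (2022)
23. Zajíček, L.: On the points of multiplicity of monotone operators. Comment. Math. Univ. Carolin. **19**, 179–189 (1978)
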